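# THE ITERATION COMPLEXITY OF AN EXCHANGE ALGORITHM FOR LINEARLY CONSTRAINED SEMI-INFINITE PROBLEMS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function is to be minimized over a compact convex subset of $\mathbb R^n$, subject to constraints $\phi(x,\omega)\le0$ which are affine in $x$, and continuous and piecewise monotone in a parameter $\omega$ from a compact interval. The classical exchange algorithm which accumulates all violated local maximizers of $\phi(x,\cdot)$ is shown to reach the optimal value of the $\varepsilon$-relaxed problem in $O(n^2\log(nB/\varepsilon))$ iterations, where $B$ bounds $|\phi|$. No smoothness, constraint qualification or nondegeneracy is needed, and the bound is attained up to a constant factor. Given a strongly convex cost and a Slater point, the iterates converge R-linearly at a rate depending only on $n$. Accumulating only global maximizers can take exponentially many iterations, and the bound fails when the interval is replaced by a square.

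Keywords: semi-infinite programming, exchange methods, local maximizers, iteration complexity.

## 1. Introduction.

Design specifications in the frequency or time domain lead to inequalities $\phi(x,\omega)\le0$ which must hold for every $\omega$ in an interval. Polak and Tits [1] based an algorithm on the observation that, in such problems, $\phi(x,\cdot)$ has finitely many local maximizers, which can serve as the constraints of a finite program. To make it converge from a remote starting point, they coupled it with a slower method, and gave no bound on the total number of iterations. We ask how much the local maximizers accomplish globally, by themselves.

The algorithm that we study solves a finite program, appends all violated local maximizers to its constraints, and repeats. It is a standard member of the family of exchange methods [3,4,5]. The rates known for this family are of two kinds. Without nondegeneracy assumptions, there are bounds of order $1/k$ after $k$ iterations for strongly convex costs [8,9]. With them, there are asymptotic rates. The closest result is that of Flinth, de Gournay and Weiss [6], who proved eventual linear convergence of the same algorithm for total variation problems. They allow index sets of any dimension, but require a unique multiplier and finitely many active indices, each a nondegenerate maximizer. Related assumptions give linear convergence in [7], and quadratic convergence of other algorithms in [2,10]. For index sets of high dimension, exponential lower bounds are known [11, §3.3.2], [15].

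We show that, on an interval, neither nondegeneracy nor differentiability is needed. For a convex cost and constraints affine in $x\in\mathbb R^n$, the value of the $\varepsilon$-relaxed problem is reached in $O(n^2\log(nB/\varepsilon))$ iterations, however many local maximizers there are (Theorem 3.1). This order is exact (Theorem 4.1). Polynomial bounds are familiar for the ellipsoid method and its relatives [14], which query central points. To our knowledge, no such general bound was known for this unstabilized exchange algorithm. The secondary maximizers are essential: without them, a strongly convex quadratic problem with at most $n/2$ peaks can take $2^{n/2}-1$ iterations (Theorem 4.2).

Two tools are borrowed. Charging each iteration to a violated member of a small basis is due to Clarkson [12]. The determinant estimate in Lemma 2.2 is the argument which bounds the eluder dimension of linear function classes [13]. They are linked by Lemma 3.1, which uses the order of the real line to show that any fixed constraint is substantially violated at only a few iterations.

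## 2. Problem Statement and Preliminary Results.

Let $\Omega$ be a compact interval and $X\subset\mathbb R^n$. The problem is

$$\min\{f(x)\mid x\in X,\ \phi^j(x,\omega)\le0\ \ \forall\omega\in\Omega,\ j=1,\dots,p\}.\tag{2.1}$$

Ordinary constraints are included in $X$. Logarithms are natural. We write

$$\psi(x)=\max_{j,\omega}\phi^j(x,\omega),\qquad F_\varepsilon=\{x\in X\mid\psi(x)\le\varepsilon\},\qquad v(\varepsilon)=\min_{F_\varepsilon}f,$$

with $\min\emptyset=+\infty$. Thus $v(0)$ is the value of (2.1).

**Assumption 2.1.** $X$ is nonempty, compact and convex. The functions $f$ and $\phi^j$ are continuous, and convex in $x$. Also, $|\phi^j|\le B$ on $X\times\Omega$. □

**Assumption 2.2.** Each $\phi^j(x,\cdot)$, $x\in X$, is piecewise monotone: $\Omega$ is a finite union of intervals on which it is weakly monotone. □

This holds whenever $\phi^j(x,\cdot)$ has finitely many local maximizers, as assumed in [1]. Indeed, on an interval with no interior local maximizer, a continuous function is nonincreasing up to a minimizer and nondecreasing after it.

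**Assumption 2.3.** For each $j$, the functions $\phi^j(x,\cdot)$, $x\in X$, span a space of dimension at most $m$, where $m\ge1$. □

For constraints affine in $x$, this holds with $m=n+1$. For constraints quadratic in $x$, such as bounds on the squared gain of an affinely parametrized scalar transfer function, it holds with $m=(n+1)(n+2)/2$. For polynomials of degree $N$ in $\omega$, it holds with $m=N+1$.

A *peak* of a function $g$ on $\Omega$ is a connected component $I$ of a level set of $g$ such that $g\le g(I)$ on a neighborhood of $I$ in $\Omega$. If $g$ has no interval of constancy, its peaks are its local maximizers.

**Lemma 2.1.** Let $g$ be continuous and piecewise monotone, and let $\omega\in\Omega$. There is a peak $I$ such that, for every $y\in I$, $g$ is nondecreasing along the segment from $\omega$ to $y$.

*Proof.* Let $[a,b]\ni\omega$ be the largest interval such that $g$ is nonincreasing on $[a,\omega]$ and nondecreasing on $[\omega,b]$. By piecewise monotonicity, either $b=\max\Omega$, or $g<g(b)$ immediately to the right of $b$. The symmetric statement holds at $a$. If $g$ is constant on $[a,b]$, take $I=[a,b]$. Otherwise, say $g(b)>g(\omega)$, and take the component of $\{g=g(b)\}$ containing $b$. □

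**Lemma 2.2.** Let $0<\varepsilon\le B$ and $\kappa\ge1$. Let $D$ be a $T\times T$ matrix of rank at most $m$ such that, for all $l$ and $i$,

$$|D_{li}|\le2B,\qquad D_{ll}\ge\varepsilon,\qquad\sum_{i>l}D_{li}^2\le\kappa D_{ll}^2.$$

Then $T\le12\kappa m\log(4\kappa mB/\varepsilon)$.

*Proof.* Among the rows of $D$, choose a basis of the row space of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $D_{li}=\langle c_l,u_i\rangle$, with $c_l,u_i\in\mathbb R^m$, $\|c_l\|^2\le m$ and $\|u_i\|^2\le4mB^2$. Define

$$G_l=\frac{\varepsilon^2}{m}I+\sum_{i>l}u_iu_i^{\top},\qquad l=0,\dots,T.$$

For $l\ge1$, we have $\langle c_l,G_lc_l\rangle\le\varepsilon^2+\kappa D_{ll}^2\le(1+\kappa)\langle c_l,u_l\rangle^2$. The Cauchy–Schwarz inequality then gives $\langle u_l,G_l^{-1}u_l\rangle\ge1/(1+\kappa)$, so that

$$\frac{\det G_{l-1}}{\det G_l}=1+\langle u_l,G_l^{-1}u_l\rangle\ge1+\frac1{1+\kappa}\ge e^{1/(3\kappa)}.$$

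On the other hand, $\det G_0\le(\operatorname{tr}G_0/m)^m$ yields

$$\det G_0/\det G_T\le(1+4TmB^2/\varepsilon^2)^m.$$

Therefore $T\le a\log(bT)$, with $a=3\kappa m$ and $b=5mB^2/\varepsilon^2$. Since $\log T\le T/(2a)+\log(2a)-1$, we obtain $T\le2a\log(2ab/e)$. Finally, $2ab/e\le(4\kappa mB/\varepsilon)^2$. □

## 3. A Conceptual Algorithm and Its Global Rate.

**Algorithm 3.1.**

*Data.* Finite, possibly empty, working sets $\Omega_0^j\subset\Omega$, $j=1,\dots,p$.

*Step 0.* Set $k=0$.

*Step 1.* Compute any solution $x_k$ of

$$\min\{f(x)\mid x\in X,\ \phi^j(x,\omega)\le0\ \ \forall\omega\in\Omega_k^j,\ j=1,\dots,p\}.\tag{3.1}$$

Stop if (3.1) is infeasible or if $\psi(x_k)\le0$.

*Step 2.* Form $\Omega^j_{k+1}$ by adding to $\Omega_k^j$ one point from every peak of $\phi^j(x_k,\cdot)$ on which this function is positive. Replace $k$ by $k+1$ and go to Step 1. □

The results of this section remain valid if further points are added in Step 2. The main step of the analysis uses neither convexity nor the optimality of $x_k$.

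**Lemma 3.1.** Let Assumptions 2.1–2.3 hold and let $0<\varepsilon\le B$. For each $j$ and each $\omega\in\Omega$, the inequality $\phi^j(x_k,\omega)>\varepsilon$ holds for at most $26m\log(4mB/\varepsilon)$ values of $k$.

*Proof.* For each such $k$, Lemma 2.1 provides a point $y\in\Omega^j_{k+1}$ such that $\phi^j(x_k,\cdot)$ is nondecreasing from $\omega$ to $y$. Consider any iterations $k_0<\dots<k_T$ for which $y\ge\omega$. Denote the corresponding points by $y_0,\dots,y_T$, and let $g_l=\phi^j(x_{k_l},\cdot)$.

Let $l\ge1$. We have $g_l>\varepsilon$ on $[\omega,y_l]$. Also, $g_l(y_{l-1})\le0$, because $y_{l-1}$ is in the working set at iteration $k_l$. Since $y_{l-1}\ge\omega$, it follows that

$$y_0>y_1>\dots>y_T\ge\omega.\tag{3.2}$$

Define

$$D_{li}=g_l(y_i)-g_l(y_{i-1}),\qquad1\le l,i\le T.\tag{3.3}$$

This matrix has rank at most $m$ and entries bounded by $2B$. Its diagonal satisfies $D_{ll}\ge g_l(y_l)>\varepsilon$. By (3.2), the points $y_l,\dots,y_T$ lie in order in $[\omega,y_l]$, where $g_l$ is positive and monotone. Therefore

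$$\sum_{i>l}|D_{li}|=g_l(y_l)-g_l(y_T)\le D_{ll}.\tag{3.4}$$

Lemma 2.2 applies with $\kappa=1$, and gives $T+1\le13m\log(4mB/\varepsilon)$. The iterations for which $y<\omega$ are counted in the same way. □

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold, and let $\{x_k\}$ be constructed by Algorithm 3.1.

(i) If $0<\varepsilon\le B$, and $C\subset X$ is convex and disjoint from $F_\varepsilon$, then the number of indices $k$ with $x_k\in C$ is at most

$$K(\varepsilon)=26(n+1)m\log(4mB/\varepsilon).$$

(ii) Every iterate satisfies

$$v(\varepsilon_k)\le f(x_k)\le v(0),\qquad\text{where }\ \varepsilon_k=4mB\exp\Big(-\frac{k}{26(n+1)m}\Big).$$

*Proof.* (i) Take finitely many iterates in $C$, and let $C'$ be their convex hull. The compact convex sets $\{x\in C'\mid\phi^j(x,\omega)\le\varepsilon\}$, indexed by the pairs $(j,\omega)$, have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. Each of the chosen iterates thus violates one of $n+1$ fixed constraints by more than $\varepsilon$. Now apply Lemma 3.1.

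(ii) The programs (3.1) are successively tighter relaxations of (2.1). Hence $f(x_k)$ is nondecreasing and at most $v(0)$. If $\varepsilon_k>B$, then $F_{\varepsilon_k}=X$ and the lower bound is trivial. Otherwise, let $C=\{x\in X\mid f(x)<v(\varepsilon_k)\}$. If $x_k\in C$, then $x_0,\dots,x_k$ all lie in $C$. This contradicts (i), since $K(\varepsilon_k)=k$. □

**Corollary 3.1.** Suppose in addition that $\psi(\bar x)\le-\sigma<0$ for some $\bar x\in X$, and let $\Delta=f(\bar x)-\min_Xf$. Then

$$0\le v(0)-f(x_k)\le\Delta\varepsilon_k/\sigma.$$

If, moreover, $f$ is strongly convex with modulus $\mu$, and $x^*$ solves (2.1), then

$$\|x_k-x^*\|^2\le2\Delta\varepsilon_k/(\sigma\mu).$$

*Proof.* If $x\in F_\varepsilon$, then $(\sigma x+\varepsilon\bar x)/(\sigma+\varepsilon)\in F_0$. By convexity of $f$,

$$v(\varepsilon)\ge v(0)-\Delta\varepsilon/\sigma.\tag{3.5}$$

This gives the first claim. Since $x^*$ is feasible for (3.1) and $x_k$ is optimal, $\frac\mu2\|x_k-x^*\|^2\le f(x^*)-f(x_k)$. □

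For analytic constraints, Assumption 2.3 can be dropped at the price of one more logarithm.

**Corollary 3.2.** Let Assumption 2.1 hold. Suppose that every $\phi^j(x,\cdot)$ extends holomorphically, with modulus at most $B$, to the interior of a fixed ellipse whose foci are the endpoints of $\Omega$. Then Theorem 3.1(i) holds with $K(\varepsilon)=cn\log^2(2B/\varepsilon)$, where $c$ depends only on the ellipse.

*Proof.* Assumption 2.2 holds by analyticity. Consider the functions $g_l$ in (3.3). By Bernstein's theorem, their best uniform approximations by polynomials of degree $N$ have error at most $c_1B\rho^{-N}$, where $c_1$ and $\rho>1$ depend only on the ellipse. We can therefore approximate them within $\varepsilon/(4\sqrt T)$ from a space of dimension $m=O(\log(2TB/\varepsilon))$.

The resulting matrix $D'$ has rank at most $m$, and differs from $D$ by at most $\varepsilon/(2\sqrt T)$ in each entry. By (3.4),

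$$D'_{ll}\ge D_{ll}/2\ge\varepsilon/2,\qquad\Big(\sum_{i>l}D_{li}'^{\,2}\Big)^{1/2}\le D_{ll}+\varepsilon/2\le3D'_{ll}.$$

Lemma 2.2, with $\kappa=9$, gives $T=O(\log^2(2TB/\varepsilon))$, and hence $T=O(\log^2(2B/\varepsilon))$. The rest of the proof is unchanged. □

**Computational Considerations.** The number of peaks affects the size of (3.1), but not the iteration bound. If each constraint has at most $\nu$ peaks, an iteration adds at most $p\nu$ points.

If $s$ of the constraints already determine $v(0)$, they can replace those supplied by Helly's theorem, because (3.5) applies to that finite problem too. Then $n+1$ becomes $s$ in the rate of Corollary 3.1. For the one-dimensional problems of [6], $s$ is the number of atoms of an optimal measure.

If $\Omega$ is replaced by a mesh, as in [1, §5], piecewise linear interpolation in $\omega$ preserves Assumptions 2.1–2.3. The same bound therefore holds for the discretized problem, however fine the mesh.

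## 4. Lower Bounds.

We first show that the order $n^2\log(nB/\varepsilon)$, which Theorem 3.1 gives for affine constraints, cannot be improved.

**Theorem 4.1.** For all integers $r,L\ge1$, there are a feasible problem (2.1) satisfying Assumptions 2.1–2.3, and a number $\varepsilon>0$, with the following properties.

(i) The cost is linear, the constraints are affine in $x$, $X$ is a polytope, $n\le5r+2$, $p=r$, and $B/\varepsilon=10r^3L^25^L$.

(ii) If each $\Omega_0^j$ consists of the endpoints of $\Omega$, then, for every $k<r^2L$, program (3.1) has a unique solution $x_k$, and $f(x_k)<v(\varepsilon)$.

For $L\ge\log r$, the number $r^2L$ is at least a constant times $n^2\log(nB/\varepsilon)$.

*Proof.* *(a) A family of functions with a slowly moving peak.* Let $T=rL$. Write each $i\in\{1,\dots,T\}$ as $i=rb(i)+c(i)$, with $0\le b(i)<L$ and $1\le c(i)\le r$. For $1\le l\le T$, define

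$$J_l(i)=5^{-b(i)}\Big[\mathbf 1_{c(i)=c(l)}\big(2b(l)-2b(i)+1\big)+\frac{2l-2i+1}{8T^2}\Big].$$

Then $J_l(i)>0$ for $i\le l$, $J_l(i)<0$ for $i>l$, and $|J_l(i)|<2T$. Moreover, $J_l(l)>5^{-b(l)}$, while

$$\sum_{i>l}|J_l(i)|\le5^{-b(l)}\Big[\sum_{d\ge1}(2d-1)5^{-d}+\frac18\Big]=\frac12\,5^{-b(l)}.$$

Define $P_l$ on $\{0,\dots,T\}$ by $P_l(l-1)=0$ and $P_l(i)-P_l(i-1)=J_l(i)$. It increases strictly up to $l$ and decreases strictly afterwards. With $\tau=5^{-L}/r$,

$$P_l(i)\le0\ \text{ for }i<l,\qquad P_l(i)\ge2r\tau\ \text{ for }i\ge l.\tag{4.1}$$

On each residue class modulo $r$, $5^{b(i)}J_l(i)$ is affine in $b(i)$. Hence all the $P_l$ lie in one space $W$ of dimension at most $2r+1$.

*(b) The problem.* Let $x=(w,\alpha,\beta,\gamma,z)\in W\times\mathbb R^{3r}\times\mathbb R$, $f(x)=z$ and $\Omega=[0,T+1]$. For $j=1,\dots,r$, put

$$\phi^j(x,i)=w(i)+\alpha_j+\beta_ji\quad(i=0,\dots,T),\qquad\phi^j(x,T+1)=\gamma_j,$$

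and interpolate linearly between integers.

For $k=(s-1)T+l-1$, with $1\le s\le r$ and $1\le l\le T$, define a point $\xi_k$ of *stage* $s$ as follows. Take $w=P_l$, and choose $\alpha,\beta$ so that, for $0\le i\le T$,

$$\phi^j(\xi_k,i)=\begin{cases}P_l(i)-P_l(T)+2T(i-T),&j<s,\\ P_l(i),&j=s,\\ P_l(i)-P_l(T)+2T(i-T)-\tau,&j>s.\end{cases}$$

Take $\gamma_j=-1$ for $j\le s$, and $\gamma_j=0$ for $j>s$. Let the last point $\xi_{rT}$ have $w,\alpha,\beta,\gamma$ all zero, so that it satisfies every constraint. Give each $\xi_k$ the coordinate $z=M^k$, with $M>2$ to be chosen. Let $X$ be the convex hull of $\xi_0,\dots,\xi_{rT}$. We may take $B=5T^2$, and we set $\varepsilon=\tau/2$.

*(c) The iterates.* We prove by induction that $x_k=\xi_k$ for $k<rT$. The induction hypothesis is that, besides the endpoints, $\Omega_k^j$ consists of $1,\dots,T$ for $j<s$, of $1,\dots,l-1$ for $j=s$, and of nothing else for $j>s$. Then $\xi_k$ is feasible for (3.1).

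For $\lambda>0$, the linear function

$$g(x)=\sum_{j<s}\phi^j(x,T)+\lambda\phi^s(x,l-1)$$

is nonpositive on the feasible set of (3.1), and $g(\xi_k)=0$. At a point of an earlier stage, the sum is at least $r\tau$, by (4.1). At an earlier point of stage $s$, the sum vanishes and the last term is positive. Thus, for small $\lambda$, $g(\xi_{k'})>0$ for all $k'<k$.

Write a feasible point $x$ of (3.1) as a convex combination of the $\xi_{k'}$, with total weight $a_-$ on $k'<k$ and $a_+$ on $k'>k$. From $g(x)\le0$ we get $a_-\le Ca_+$. The constant $C$ can be taken independent of $k$, and it is independent of $M$ because $g$ does not involve $z$. Choose $M>C+2$. Then

$$f(x)-M^k\ge\big(a_+(M-1)-a_-\big)M^k,$$

which is positive unless $a_+=a_-=0$. Hence $\xi_k$ is the unique solution of (3.1).

Each $\phi^j(\xi_k,\cdot)$ has exactly one peak. It lies at $T$ for $j<s$, at $l$ for $j=s$, and at $T+1$ for $j>s$. Only the point $l$ is new, which completes the induction.

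*(d) The values.* By (4.1), $\sum_j\phi^j(\xi_k,T)\ge r\tau$ for every $k<rT$. This sum vanishes at $\xi_{rT}$ and is at most $r\tau/2$ on $F_\varepsilon$. Every point of $F_\varepsilon$ therefore gives weight at least $1/2$ to $\xi_{rT}$. Consequently $v(\varepsilon)\ge M^{rT}/2>M^k$ for all $k<rT$. □

Next, we consider the *single exchange* variant [4,5], in which Step 2 adds only a global maximizer. With only $n/2$ peaks available, one might expect it to lose a factor of about $n$. The loss can be exponential.

**Theorem 4.2.** For every $r\ge1$, there is a problem (2.1), with $n=2r$ and $p=1$, which has a strongly convex quadratic cost, a Slater point, and a constraint affine in $x$ with at most $r$ peaks, and for which the following holds. From a suitable working set of $r$ points, the single exchange variant has $\psi(x_k)>1$ for all $k<2^r-1$. From the same set, Algorithm 3.1 attains $\psi(x_k)\le1$ within $O(r^4)$ iterations.

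*Proof.* Let $\delta=8^{-r}/100$ and $x=(u,t)\in X=[-2,2]^r\times[-10,10]^r$. Define affine functions of $u$ by

$$a_0=1,\qquad a_j=(a_{j-1}+u_j)/2,\qquad s_j=a_{j-1}-\delta u_j,$$

and let

$$f=\sum_{j=1}^r\delta^{2j}(t_j+\delta t_j^2+\delta u_j^2),\qquad q_j(x,\omega)=16^j(2\omega s_j-\omega^2-t_j),\quad\omega\in[-2,2].$$

To obtain a single constraint $\phi$, place the pieces $q_j$ on disjoint intervals and interpolate linearly across the gaps. Each piece is strictly concave in $\omega$, so there are at most $r$ peaks. The point with all $u_j=0$ and $t_j=2$ satisfies $\psi\le-16$. The modulus of strong convexity is $2^{-O(r^2)}$, while $B$ and the Lipschitz constant of $\psi$ are $2^{O(r)}$. Corollary 3.1 therefore gives the claim about Algorithm 3.1.

Start with the point $\omega=0$ in each piece. We compare the single exchange variant with a binary counter. Its state is a vector $\bar u\in[0,1]^r$, initially zero. Its bits are $b_j=2^{j-1}(\bar a_{j-1}-\bar u_j)$, where $\bar a_j=a_j(\bar u)$. Initially all bits equal 1. A step selects the largest $h$ with $b_h=1$, and replaces $\bar u_h$ by $\bar a_{h-1}$. This increases $\bar u_h$ by $2^{1-h}$, and increases $\bar a_{j-1}$ by $2^{1-j}$ for each $j>h$. Hence $b_h$ becomes 0 and all later bits become 1. The binary number $b_1\dots b_r$ decreases by one, and reaches zero after $2^r-1$ steps.

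We claim that, at each of these steps, the largest working point $\omega_j$ of piece $j$ satisfies $|\omega_j-\bar u_j|\le20j\delta$, and that its other working points are at most $\bar u_j-2^{1-j}+20j\delta$. This holds initially.

Assuming the claim, minimize $f$ subject only to the constraints at $\omega_1,\dots,\omega_r$. Since $f$ increases with $t_j$, we have $t_j=2\omega_js_j-\omega_j^2$, where $|\omega_j|\le1.1$ and so $|t_j|\le6$. After this substitution,

$$\frac1{2\delta^{2j+1}}\frac{\partial f}{\partial u_j}=u_j-\omega_j(1+2\delta t_j)+\sum_{i>j}\delta^{2(i-j)-1}2^{j-i}\omega_i(1+2\delta t_i).$$

The right side differs from $u_j-\omega_j$ by at most $15\delta$. Hence the minimizer is interior in $u$, and $|u_j-\omega_j|\le15\delta$. Since $a_{j-1}$ is a convex combination of $1,u_1,\dots,u_{j-1}$,

$$|s_j-\bar a_{j-1}|\le\big(20(j-1)+15+2\big)\delta\le20j\delta.\tag{4.2}$$

As $\bar a_{j-1}\ge\bar u_j$ and $40j\delta<2^{-j}$, the working point nearest to $s_j$ is $\omega_j$. The omitted constraints are therefore satisfied, and we have found the solution of (3.1).

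The maximum of $q_j$ is attained at $s_j$ and equals $16^j(s_j-\omega_j)^2$. Its square root differs from $2^{j+1}b_j$ by at most $40j4^j\delta\le1/5$. So, while some bit is nonzero, $\psi>1$, and the unique global maximizer is the point $s_h$ in the piece selected by the counter. By (4.2), adding it preserves the claim. □

Two short examples show that Theorem 3.1 also needs the interval, and that the old points cannot simply be discarded.

**Example 4.1 (a square).** Let $\Omega=[-1,1]^2$, $\theta=\pi/(2T)$ and $\eta=\frac12\sin^2\theta$. For $l=0,\dots,T$, let $e_l=(\cos l\theta,\sin l\theta)$, let $e_l^\perp$ be a unit normal to $e_l$, and put

$$q_l(\omega)=\eta\big(2-(\langle\omega,e_l\rangle-1)^2\big)-\langle\omega,e_l^\perp\rangle^2.$$

The only local maximizer of $q_l$ is $e_l$. Also, $q_l(e_i)\le0$ for $i<l$, and $q_l(0)=\eta$.

Let $x=(q,z)\in\mathbb R^7$, where $q$ is a quadratic polynomial, and let $f=z$ and $\phi(x,\omega)=q(\omega)$. Let $X$ be the convex hull of the points $(q_l,0)$ and $(0,1)$. Starting from the empty working set, $x_l=(q_l,0)$ is a solution of (3.1), though not necessarily the only one, for $l=0,\dots,T$. But $v(\eta/2)\ge1/2$. With $\varepsilon=\eta/2$, the algorithm can thus take order $\varepsilon^{-1/2}$ iterations, with $n$ and $B$ fixed. □

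**Example 4.2 (no memory).** Minimize $\frac12(s^2+(t+1)^2)$ subject to $2\omega s-\omega^2\le t$ for $|\omega|\le1$. The solution $(0,0)$ is nondegenerate. If only the current local maximizer $\omega=s$ is used, the next value of $s$ is

$$-2s(1-s^2)/(1+4s^2).$$

This map sends $\{0<|s|<1\}$ into itself and has derivative $-2$ at the origin. No orbit in that set converges to the solution. □

The iteration in Example 4.2 is that of Algorithm 3.1 of [1], as printed in the memorandum. Its Hessian formula (2.15) lacks the term $-\phi_{x\omega}\phi_{\omega\omega}^{-1}\phi_{\omega x}$, which is needed in general for local quadratic convergence; see [2]. Our proofs do not use the convergence theorems of [1].

## 5. An Implementable Algorithm.

Theorem 3.1 controls the cost, but does not by itself make the iterates nearly feasible. We now obtain a nearly feasible, nearly optimal point without strong convexity or a Slater point. We also allow both the finite programs and the maximizations to be solved inexactly.

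**Assumption 5.1.** Problem (2.1) is feasible, and each $\phi^j(x,\cdot)$ has at most $\nu$ peaks. A number $M\ge2$ bounds $B$, the norm of $x$ on $X$, the oscillation of $f$ on $X$, and the Lipschitz constants of all $\phi^j(\cdot,\omega)$. □

Given $\varepsilon\in(0,1]$, define

$$h(x)=f(x)+\frac{\varepsilon\|x\|^2}{2M^2},\qquad\chi^j=\phi^j-\frac\varepsilon2,\qquad\delta=\frac{\varepsilon^3}{64M^4},\qquad\tau=\frac{\varepsilon\delta}{4M}.$$

A *band* at $x$ is a connected component of a set $\{\omega\mid\chi^j(x,\omega)>0\}$.

**Algorithm 5.1.**

*Parameter.* $\varepsilon\in(0,1]$.

*Data.* Finite sets $\Omega_0^j\subset\Omega$.

*Step 0.* Set $k=0$.

*Step 1.* Consider (3.1) with $h,\chi^j$ in place of $f,\phi^j$. Compute a feasible point $x_k$ whose cost is within $\delta$ of the minimum. Stop if $\psi(x_k)\le\varepsilon$.

*Step 2.* For each band at $x_k$ on which the maximum of $\chi^j(x_k,\cdot)$ exceeds $\tau$, add to the $j$th working set a point of the band at which at least half of this maximum is attained. Replace $k$ by $k+1$ and go to Step 1. □

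**Theorem 5.1.** Under Assumptions 2.1–2.3 and 5.1, Algorithm 5.1 stops after $O(nm\nu\log(m\nu M/\varepsilon))$ iterations, at a point satisfying

$$\psi(x_k)\le\varepsilon,\qquad f(x_k)\le v(0)+\varepsilon.$$

If Step 2 instead adds a point of every positive peak of each $\chi^j(x_k,\cdot)$, the bound is $O(nm\log(mM/\varepsilon))$. The implied constants are absolute.

*Proof.* Any solution of (2.1) is feasible in Step 1. Hence every iterate satisfies $f(x_k)\le h(x_k)\le v(0)+\varepsilon/2+\delta\le v(0)+\varepsilon$.

Repeat the proof of Lemma 3.1 for the iterations with $\chi^j(x_k,\omega)>\tau$, taking for $y$ the point added in the band containing $\omega$. A band contains no current working point, so (3.2) still holds. Let $A_l$ be the maximum of $g_l$ on this band. Then $D_{ll}\ge A_l/2>\tau/2$. On the band, $0<g_l\le A_l$, and $g_l$ has at most $2\nu$ monotone pieces. Therefore

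$$\sum_{i>l}D_{li}^2\le A_l\sum_{i>l}|D_{li}|\le2\nu A_l^2\le8\nu D_{ll}^2.$$

Lemma 2.2 applies with $\kappa=8\nu$. With exact peaks, it applies with $\kappa=1$, as before.

Let $x^\circ$ minimize $h$ over $F_{\varepsilon/2}$. The constraints $\chi^j$ have a Slater margin $\varepsilon/2$, and the oscillation of $h$ is at most $2M$. By (3.5), $h\ge h(x^\circ)-\delta$ on $F_{\varepsilon/2+\tau}$. The proof of Theorem 3.1(i) now shows that, within $O(nm\kappa\log(\kappa mM/\tau))$ iterations, either the algorithm stops or some iterate satisfies $h(x_k)\ge h(x^\circ)-\delta$.

For that iterate, let $\hat x$ be the exact minimizer in Step 1. Both $x_k$ and $x^\circ$ are feasible there, with $h(x_k)-h(\hat x)\le\delta$ and $h(x^\circ)-h(\hat x)\le2\delta$. Since $h$ is strongly convex with modulus $\mu=\varepsilon/M^2$,

$$\|x_k-x^\circ\|\le\sqrt{2\delta/\mu}+\sqrt{4\delta/\mu}\le\varepsilon/(2M).$$

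Hence $\psi(x_k)\le\psi(x^\circ)+\varepsilon/2\le\varepsilon$, and the algorithm stops. □

## 6. Conclusion

For convex problems with affine constraints indexed by an interval, the local maximizers used in [1] suffice for a global, polynomial iteration bound, provided that they are retained. The worst-case number of iterations needed to reach $v(\varepsilon)$ is of order $n^2\log(nB/\varepsilon)$, for $B/\varepsilon$ larger than a fixed power of $n$.

Several questions remain. The working sets may grow in proportion to $\log(1/\varepsilon)$, whereas [1] aims at programs of bounded size; we do not know a rule for dropping maximizers which achieves this and preserves the bound. The example in Theorem 4.1 has a badly scaled linear cost, so a better bound may hold for well conditioned, strongly convex problems. Finally, our results do not cover nonconvex constraints, or general bounds on a largest singular value, which need be neither analytic in $\omega$ nor of finite-dimensional span.
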